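# Calibrated Least-Squares Surrogates Require Low-Rank Loss Matrices, with Applications to Abstention and Subset Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A loss matrix whose columns have affine dimension $\rho$ is known to admit a calibrated least-squares surrogate of dimension $\rho$. We ask whether least squares can do better when its weights and design matrix may depend on the label, so that $d$ coordinates respond to about $d^2/2$ moments of the label distribution. We determine the smallest possible dimension exactly, for every finite loss matrix. It is given by a partition problem on the decision boundaries of the loss, it is always at least $\rho/2$, and it is always attained by a diagonal surrogate. We prove a second exact formula, also at least $\rho/2$, for all surrogates, convex or not, whose minimizer is a rational function of the label distribution up to a link. As applications, we find the optimal dimensions for classification with a reject option, for tree-distance losses, and for pairwise disagreement under acyclicity.

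## 1 Introduction

Least-squares regression is the simplest general route to a consistent algorithm for a learning problem with finitely many outputs. Ramaswamy, Agarwal and Tewari [1] showed that if the target loss factors as $\ell(y,t)=\alpha_y^\top\beta_t+c$ with $\alpha_y,\beta_t\in\mathbb R^d$, then the surrogate $\|u-\alpha_y\|^2$ is calibrated. They applied this to several subset ranking losses, and the same construction underlies much later work on structured prediction [3–5]. Convex calibration as such does not need low rank. Ordinal regression with $n$ levels has a one-dimensional convex calibrated surrogate [2], and $n$-class classification with a cheap reject option has one of dimension $\lceil\log_2 n\rceil$ [6]. Both loss matrices have rank about $n$.

In this paper, we ask whether *least squares* needs low rank. For the particular form $\|u-\alpha_y\|^2$, which estimates $d$ expectations, Agarwal and Agarwal [7] showed that it does. However, least squares is routinely used with label-dependent weights, masks and designs. An example is the ranking surrogate $\sum_{i,j}y_{ij}(u_i-u_j-1)^2$ (cf. [8]). The general form is $\|M_yu-\alpha_y\|^2$, and its minimizer depends nonlinearly on up to $d(d+3)/2$ expectations. Counting therefore leaves room for dimensions near the square root of the rank. The known lower bounds for convex surrogates [2, 9–11] cannot decide the matter, since they never exceed the dimension of the best convex surrogate.

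We show that the saving is at most a factor of two, and we compute it exactly for every loss matrix. Weights can save dimensions, but coupling the coordinates saves nothing further. The underlying reason is that the minimizer is a rational function of the label distribution, and we also find the exact optimal dimension among all surrogates with this property. For $n$-class classification with rejection cost $\alpha$, the optimal least-squares dimension turns out to be $\lceil n/2\rceil$, $\lceil 2n/3\rceil$ or $n-1$, according as $\alpha$ is below, equal to or above $1/2$. For the pairwise disagreement (PD) loss on $r$ documents, we show that these surrogates need all $r(r-1)/2$ dimensions even under the acyclicity condition of [1].

**Paper outline.** Section 2 fixes notation and defines the two classes of surrogates. Section 3 states and proves the main theorem. Sections 4–6 apply it to the abstain, tree-distance and PD losses. The remaining proofs are in the appendix.

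## 2 Preliminaries and Background

**Setup.** We use the setting of [1, 2]. The labels are $\mathcal Y=[n]$, the predictions form a finite set $\mathcal T$, and the loss $\ell:\mathcal Y\times\mathcal T\to\mathbb R_+$ has columns $\ell_t\in\mathbb R^n$. Let $\Delta_n$ be the probability simplex and $\Delta_n^\circ$ its subset of strictly positive vectors. We write $e_y$ for the standard basis vectors and $\mathbf 1$ for the all-ones vector, and we set
$$\operatorname{opt}(p)=\operatorname{argmin}_t\,p^\top\ell_t,\qquad C_t=\{p\in\Delta_n:t\in\operatorname{opt}(p)\}.$$
A surrogate of dimension $d$ is a function $\psi:\mathcal Y\times\mathbb R^d\to[0,\infty]$, and $\psi(u)$ denotes the vector $(\psi(y,u))_y$. The *excess risk* of $u$ at $p$ is $p^\top\psi(u)-\inf_{u'}p^\top\psi(u')$.

**Definition 1** (Calibration). *A surrogate $\psi$ is $(\ell,\mathcal P)$-calibrated, for $\mathcal P\subseteq\Delta_n$, if some mapping $\operatorname{pred}:\mathbb R^d\to\mathcal T$ satisfies*
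$$\inf_{u:\ \operatorname{pred}(u)\notin\operatorname{opt}(p)}p^\top\psi(u)\;>\;\inf_u\,p^\top\psi(u)\qquad\forall p\in\mathcal P.$$
*When $\mathcal P=\Delta_n$ we say that $\psi$ is $\ell$-calibrated.*

**Walls.** As in [2], we assume that every prediction is the unique optimum at some $p$. This loses no generality (see the appendix). Let
$$\rho(\ell)=\dim\operatorname{span}\{\ell_t-\ell_{t'}:t,t'\in\mathcal T\}.$$
The rank of the loss matrix is $\rho(\ell)$ or $\rho(\ell)+1$. The construction of [1], applied to the differences of the columns, has dimension $\rho(\ell)$.

Call two predictions $t\ne t'$ *adjacent* if $\operatorname{opt}(q)=\{t,t'\}$ for some $q\in\Delta_n^\circ$. In this case we call $h=\ell_t-\ell_{t'}$ a *wall*. The wall is *visible in $\mathcal P$* if $q$ can be chosen in the interior of $\mathcal P$ relative to $\Delta_n$. We keep one representative from each set of proportional walls. Every wall has entries of both signs, because $h^\top q=0$.

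**Lemma 2.** *A point $p\in\Delta_n$ lies in $C_t$ if and only if $(\ell_t-\ell_{t'})^\top p\le0$ for all $t'$ adjacent to $t$. The walls span a space of dimension $\rho(\ell)$.*

**Two classes of surrogates.** The first class below consists of all nonnegative quadratic polynomials in $u$. The second formalizes having a minimizer in closed form.

**Definition 3.** *A surrogate of dimension $d$ is a* least-squares surrogate *if $\psi(y,u)=\|M_yu-\alpha_y\|^2$ for some matrices $M_y$ and vectors $\alpha_y$.*

*It is a* rational surrogate *if the set $U(p)=\operatorname{argmin}_u p^\top\psi(u)$ is nonempty for all $p\in\Delta_n^\circ$, and*
$$U(p)=U(q)\iff R(p)=R(q)\qquad\forall p,q\in\Delta_n^\circ$$
*for some $R=N/D$, where $N:\mathbb R^n\to\mathbb R^d$ and $D:\mathbb R^n\to\mathbb R$ are polynomial and $D$ has no zero in $\Delta_n^\circ$.*

A rational surrogate need not be convex, and $\psi$ itself need not be a rational function. Weighted logistic and exponential losses on binary output codes are rational, as are softmax and hierarchical softmax.

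Every least-squares surrogate is rational. To see this, put
$$A(x)=\sum_y x_yM_y^\top M_y,\qquad b(x)=\sum_yx_yM_y^\top\alpha_y\qquad(x\in\mathbb R^n).$$
The surrogate is constant along $\bigcap_y\ker M_y$. Restricting $u$ to the orthogonal complement of this space preserves calibration and does not increase $d$. We may therefore assume that $A(p)$ is positive definite for every positive $p$. The minimizer is then
$$R(p)=A(p)^{-1}b(p),\qquad\text{with }D=\det A.\tag{1}$$

## 3 The Optimal Dimension of Least-Squares and Rational Surrogates

A *weight* of a subspace $W\subseteq\mathbb R^n$ is a nonzero vector $w\in W$ with nonnegative entries. The weight is *full* if every vector of $W$ vanishes at each coordinate where $w$ vanishes. For a set of walls $\mathcal H$, define
$$\kappa_{\rm LS}(\mathcal H)=\min\sum_j\Big(\dim W_j-\mathbf 1(W_j\text{ has a full weight})\Big),$$
$$\kappa_{\rm rat}(\mathcal H)=\min\sum_j\Big(\dim W_j-\mathbf 1(W_j\text{ has a weight})\Big).$$
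Both minima are over all partitions of $\mathcal H$ into blocks $\mathcal H_1,\dots,\mathcal H_m$, with $W_j=\operatorname{span}\mathcal H_j$. We call the $j$-th summand the *cost* of block $j$. Our main result is that these two numbers are the optimal dimensions.

**Theorem 4.** *Let $\mathcal H$ be the set of walls of $\ell$.*

*(a) The smallest dimension of an $\ell$-calibrated least-squares surrogate is $\kappa_{\rm LS}(\mathcal H)$. It is attained with diagonal matrices $M_y$.*

*(b) The smallest dimension of an $\ell$-calibrated rational surrogate is $\kappa_{\rm rat}(\mathcal H)$. It is attained by a convex surrogate.*

*(c) We have $\rho(\ell)/2\le\kappa_{\rm rat}(\mathcal H)\le\kappa_{\rm LS}(\mathcal H)\le\rho(\ell)$.*

*The lower bounds in (a) and (b) also hold for $(\ell,\mathcal P)$-calibration, with $\mathcal H$ replaced by any set of walls visible in $\mathcal P$.*

In particular, a loss with a calibrated rational surrogate of dimension $d$ has rank at most $2d+1$.

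The constructions use the following lemma, by which it is enough to locate $p$ relative to each wall.

**Lemma 5.** *Let $s_h:\mathbb R^d\to\{-1,1\}$ be given for each wall $h$. Suppose that for each $p\in\Delta_n$, the infimum of $p^\top\psi$ is finite, and every $u$ of sufficiently small excess risk at $p$ satisfies $s_h(u)\,h^\top p\ge0$ for all walls $h$. Then $\psi$ is $\ell$-calibrated.*

*Proof of Theorem 4.* We begin with (c). A block of dimension one has no weight, since a wall has entries of both signs. So every block costs at least $\frac12\dim W_j$, and $\sum_j\dim W_j\ge\rho(\ell)$ by Lemma 2. The second inequality is immediate. The third follows by using a single block.

**Upper bound in (a).** Fix an optimal partition. If $W_j$ has a full weight $w^j$, extend it to a basis $w^j,a^{j1},\dots,a^{jd_j}$ of $W_j$. Otherwise set $w^j=\mathbf 1$ and let $a^{j1},\dots,a^{jd_j}$ be a basis of $W_j$. In both cases $d_j$ is the cost of the block. Define
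$$\psi(y,u)=\sum_{j:\ w^j_y>0}\ \sum_{i=1}^{d_j}w^j_y\Big(u_{ji}-\frac{a^{ji}_y}{w^j_y}\Big)^2 .$$
Write each $h\in\mathcal H_j$ as $c_0w^j+\sum_ic_ia^{ji}$, and let $s_h(u)=\operatorname{sign}(c_0+\sum_ic_iu_{ji})$, with $\operatorname{sign}(0)=1$.

Suppose $h^\top p\ne0$. Since $h$ vanishes wherever $w^j$ does, we have $p^\top w^j>0$. The excess risk of $u$ is at least $p^\top w^j\sum_i(u_{ji}-u^p_{ji})^2$, where $u^p_{ji}=p^\top a^{ji}/p^\top w^j$. Moreover, $c_0+\sum_ic_iu^p_{ji}=h^\top p/p^\top w^j$. Hence $s_h(u)$ is the sign of $h^\top p$ once the excess risk is small enough, and Lemma 5 applies.

**Upper bound in (b).** Choose the partition and the vectors in the same way, now allowing any weight. For $u_j\in\mathbb R^{d_j}$ with $\|u_j\|\le1$, let $\hat u_j=(\sqrt{1-\|u_j\|^2},\,u_j)$. Define
$$\psi(y,u)=\Lambda-\sum_j\big(w^j_y,a^{j1}_y,\dots,a^{jd_j}_y\big)^\top\hat u_j,$$
and set $\psi(y,u)=\infty$ if some $\|u_j\|>1$. This is convex because $w^j_y\ge0$, and it is nonnegative for a large constant $\Lambda$.

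Let $\xi_j=(p^\top w^j,p^\top a^{j1},\dots,p^\top a^{jd_j})$, whose first entry is nonnegative. If $\xi_j\neq0$, block $j$ contributes
$$\tfrac12\|\xi_j\|\cdot\big\|\hat u_j-\xi_j/\|\xi_j\|\big\|^2$$
to the excess risk. For $h\in\mathcal H_j$ with coefficient vector $c=(c_0,\dots,c_{d_j})$, we have $h^\top p=c^\top\xi_j$. So Lemma 5 applies with $s_h(u)=\operatorname{sign}(c^\top\hat u_j)$. For $p\in\Delta_n^\circ$ the minimizer is unique and is an injective function of the ratios $p^\top a^{ji}/p^\top w^j$. Thus $\psi$ is rational.

**Lower bounds.** Let $\psi$ be an $(\ell,\mathcal P)$-calibrated rational surrogate of dimension $d$, and let $\mathcal H$ be a nonempty set of visible walls. The plan is to extend the level sets of $R$ beyond the simplex and study where they meet the walls. This will produce a matrix of size at most $d$ with one large eigenspace for each block of a partition.

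Let $O=(0,\infty)^n$. Extend $U$, $\operatorname{opt}$, $R$ and $\mathcal P$ to $O$ by invariance under positive scaling. We can still write $R=N/D$ with polynomials $N,D$, where $D$ has no zero in $O$. For a least-squares surrogate we use (1).

Calibration implies that some $u$ has $\psi(y,u)<\infty$ for all $y$, so all minimal risks are finite. We use two standard facts about the level sets of $R$ in $O$ (cf. [7, 12]).

- They are convex. Indeed, if $U(p)=U(q)$, then every mixture of $p$ and $q$ has this same set of minimizers.
- Two points of $\mathcal P$ in the same level set share an optimal prediction, namely $\operatorname{pred}(u)$ for a common minimizer $u$.

*Step 1: generic level sets are linear.* Let $s\le d$ be the maximal rank of the Jacobian $R'$ on $O$. It is attained on a dense open set $G\subseteq O$. For $p\in G$, let $F_p=\ker R'(p)$. This space has dimension $n-s$ and depends smoothly on $p$. It contains $p$, by scale invariance.

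The level set through $p$ is convex, so differentiating along its segments shows that it lies in $p+F_p=F_p$. By the constant rank theorem, it is a manifold of dimension $n-s$ near $p$. It therefore contains a nonempty open subset of $F_p$. Since $N$ and $D$ are polynomials,
$$N(x)=D(x)R(p)\qquad\forall x\in F_p.\tag{2}$$

*Step 2: generic level sets meet a wall only where $D$ vanishes.* Fix $h=\ell_t-\ell_{t'}\in\mathcal H$. By visibility, there is an open set $V\subseteq O\cap\mathcal P$ meeting $h^\perp$ on which $t$ is the unique optimum when $h^\top x<0$, and $t'$ is the unique optimum when $h^\top x>0$.

Let $x\in V\cap h^\perp$. Choose $p_i\in G$ converging to $x$ such that $F_{p_i}$ converges to a subspace $L$ of dimension $n-s$. Then $x\in L$, and passing to the limit in (2) shows that $R$ is constant on $L\cap O$. If $L\not\subseteq h^\perp$, then $L\cap V$ contains points on both sides of the wall, and these share no optimal prediction. Hence $L\subseteq h^\perp\cap\ker R'(x)$. It follows that the restriction of $R'(x)$ to $h^\perp$ has rank at most $s-1$.

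Choose $s$ components of $R$, say $R_1,\dots,R_s$, whose gradients are independent at some point of $O$. Their restrictions to $h^\perp$ are rational functions whose Jacobian has rank less than $s$ on an open set, and hence wherever it is defined. By the Jacobian criterion, these restrictions are algebraically dependent. That is, some nonzero polynomial $g_h$ satisfies
$$g_h(R_1(x),\dots,R_s(x))=0\qquad\text{for all }x\in h^\perp\text{ with }D(x)\ne0.$$
The image of $O$ under $(R_1,\dots,R_s)$ has nonempty interior. So $g_h(R_1,\dots,R_s)$ is a nonzero rational function on $\mathbb R^n$.

Let $G'$ be the dense open subset of $G$ on which these rational functions are nonzero for all $h\in\mathcal H$. Let $p\in G'$. A point $x\in F_p\cap h^\perp$ with $D(x)\neq 0$ would have $R(x)=R(p)$ by (2), which is impossible. Thus
$$D=0\ \text{ on }F_p\cap h^\perp\qquad\forall p\in G',\ h\in\mathcal H.\tag{3}$$
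In particular, $h^\top p\ne0$ for $p\in G'$.

*Step 3: the partition.* For $p\in G'$, group the walls according to the hyperplane $F_p\cap h^\perp$ that they cut out in $F_p$. Two walls that are in different groups at $p$ remain so near $p$. Taking a point with the largest number of groups, we obtain a nonempty open set $\Omega\subseteq G'$ on which the partition $\mathcal H_1,\dots,\mathcal H_m$ is constant.

Let $W_j=\operatorname{span}\mathcal H_j$, $\rho_j=\dim W_j$ and $Z_j=W_j^\perp$, and pick $h_j\in\mathcal H_j$. Then
$$F_p\cap Z_j=F_p\cap h_j^\perp\quad\text{has dimension }n-s-1\qquad\forall p\in\Omega.\tag{4}$$
Call block $j$ *swept* if $\bigcup_{p\in\Omega}(F_p\cap Z_j)$ contains a nonempty relatively open subset of $Z_j$.

If block $j$ is swept, then (3) shows that the polynomial $D$ vanishes on all of $Z_j$. Hence $Z_j\cap O=\emptyset$. Stiemke's lemma states that a subspace contains a nonzero nonnegative vector if and only if its orthogonal complement contains no positive vector. Therefore
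$$\text{if block $j$ is swept, then $W_j$ has a weight.}\tag{5}$$

*Step 4: each block gives a kernel.* Fix any $p\in\Omega$. Write $F=F_p$ and $S=F^\perp$, and let $\pi$ be the orthogonal projection onto $S$. For small $\tau\in S$, the space $F_{p+\tau}$ is a graph over $F$:
$$F_{p+\tau}=\{x+E(\tau)x:x\in F\}.$$
Here $E(\tau):F\to S$ is linear, depends smoothly on $\tau$, and satisfies $E(0)=0$. For $x\in F$, define the linear map $B(x):S\to S$ by
$$B(x)\tau=\frac{d}{d\epsilon}\Big|_{\epsilon=0}E(\epsilon\tau)x .$$
The map $x\mapsto B(x)$ is linear. Since $p+\tau\in F_{p+\tau}$, we have $E(\tau)p=\tau$, and so $B(p)=I$.

For $x\in F\cap Z_j$ and small $\tau\in S$, put
$$\Phi(x,\tau)=x+E(\tau)x-\frac{h_j^\top E(\tau)x}{h_j^\top(p+\tau)}\,(p+\tau).$$
This point lies in $F_{p+\tau}\cap h_j^\perp$, and hence in $Z_j$ by (4). The derivative of $\Phi$ at $(x,0)$ is the identity in the directions of $F\cap Z_j$. In a direction $\tau\in S$, it is a vector of $Z_j$ whose image under $\pi$ is $B(x)\tau$.

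Thus the range of $B(x)$ lies in $\pi(Z_j)$. By (4),
$$\dim\pi(Z_j)=(n-\rho_j)-(n-s-1)=s-\rho_j+1,$$
so $\dim\ker B(x)\ge\rho_j-1$. If equality holds, then the derivative of $\Phi$ at $(x,0)$ maps onto $Z_j$. In that case the image of $\Phi$ contains an open subset of $Z_j$, and the block is swept. We have shown that
$$\dim\ker B(x)\ \ge\ \rho_j-\mathbf 1(\text{block $j$ is swept})\qquad\forall x\in F\cap Z_j.\tag{6}$$

*Step 5: the kernels are eigenspaces of one matrix.* The linear functionals $x\mapsto h_j^\top x/h_j^\top p$ on $F$ have distinct kernels. So there is $z\in F$ at which they take distinct values $\theta_1,\dots,\theta_m$. By (4), $z-\theta_jp\in F\cap Z_j$. Moreover,
$$B(z-\theta_jp)=B(z)-\theta_jI.$$
Eigenspaces for distinct eigenvalues are linearly independent, so (6) gives
$$\sum_j\big(\rho_j-\mathbf 1(\text{block $j$ is swept})\big)\ \le\ s\ \le\ d.\tag{7}$$
Together with (5), this proves $d\ge\kappa_{\rm rat}(\mathcal H)$.

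*Step 6: for least squares, a swept block has a full weight.* Suppose now that $R$ is given by (1), and let block $j$ be swept. The points of $Z_j$ at which $\operatorname{rank}A(\cdot)$ attains its maximum over $Z_j$ form a dense open subset of $Z_j$. Choose such a point $x$ inside the open set from the definition of a swept block. Choose $p\in\Omega$ with $x\in F_p$, and use the notation of Step 4 at this $p$.

Let $u=R(p)$, and define the $d\times n$ matrix $J$ by $Jz=A(z)u-b(z)$. Differentiating $A(\cdot)R(\cdot)=b(\cdot)$ at $p$ gives
$$J=-A(p)R'(p).\tag{8}$$
So $F_p=\{z:A(z)R(p)=b(z)\}$, and the same description holds at every point of $\Omega$. Let $K=\ker A(x)$. By (3), $K\ne\{0\}$.

We first claim that
$$v^\top A(z)v=0\quad\text{and}\quad v^\top Jz=0\qquad\forall v\in K,\ z\in Z_j.\tag{9}$$
The matrix $A(x+\epsilon z)$ has constant rank for small $\epsilon$. So there is a smooth curve $v(\epsilon)$ in its kernel with $v(0)=v$. Differentiating at $0$ gives
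$$A(z)v+A(x)\dot v=0,$$
and multiplying by $v^\top$ proves the first identity.

For the second, note that $x+\epsilon z$ lies in some $F_{p'}$ with $p'\in\Omega$. So $b(x+\epsilon z)$ is in the range of the symmetric matrix $A(x+\epsilon z)$, and $v(\epsilon)^\top b(x+\epsilon z)=0$. Differentiating and using $b(x)=A(x)u$, we get
$$v^\top b(z)=-\dot v^\top A(x)u=v^\top A(z)u .$$
This proves (9).

Let $v_1,\dots,v_k$ be a basis of $K$, and put $w_y=\sum_i\|M_yv_i\|^2$. By (9), both the vector $w$ and the space $J^\top K$ lie in $Z_j^\perp=W_j$. We have $w\ge0$ and $w^\top p=\sum_iv_i^\top A(p)v_i>0$. If $w_y=0$, then $M_yv=0$ for every $v\in K$, and so
$$(J^\top v)_y=(M_yv)^\top(M_yu-\alpha_y)=0 .$$
Thus $w$ is a full weight, provided that $w$ and $J^\top K$ span $W_j$. The space $J^\top K$ is orthogonal to $p$ and $w$ is not. So it remains to show that $\dim J^\top K\ge\rho_j-1$.

Since $x+E(\tau)x\in F_{p+\tau}$, we have
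$$A\big(x+E(\tau)x\big)R(p+\tau)=b\big(x+E(\tau)x\big).$$
Differentiating at $\tau=0$ gives $JB(x)\tau+A(x)R'(p)\tau=0$ for all $\tau\in S$. Let $\tau\in\ker B(x)$ be nonzero. Then $v=R'(p)\tau$ lies in $K$, and $v\ne0$ because $\tau\notin F$. By (8),
$$\tau^\top J^\top v=-v^\top A(p)v\ne0.$$
Hence $\tau\mapsto J^\top R'(p)\tau$ maps $\ker B(x)$ injectively into $J^\top K$. By (6), $\dim J^\top K\ge\rho_j-1$.

Every swept block therefore has a full weight, and (7) gives $d\ge\kappa_{\rm LS}(\mathcal H)$. $\square$

The closest earlier result is the bound of Agarwal and Agarwal [7] for surrogates that estimate expectations. In that case the level sets in the simplex are parallel, and the partition in Step 3 has a single block. The ingredients of our constructions are known: weighted squared loss estimates ratios of expectations [13, 14], and the surrogate in (b) is built from the spherical scoring rule [15]. The matrix $B(x)$ comes from the classical theory of focal points of families of linear spaces, which goes back to C. Segre (see De Poi [16]). Our contribution is to show that calibration makes every wall focal, to bound the multiplicities, and to match those bounds by constructions.

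Khurana et al. [17] characterized calibration for strongly convex differentiable surrogates. Those properties do not force low rank, and neither does analyticity. The usual correspondence between one-dimensional surrogates and orderable losses (see [17]) gives an example. Take $\psi(y,u)=e^{yu}+e^{-u}$ with $n\ge2$, and let $u(p)$ be its minimizer. The $n$ derivatives $\psi'(y,\cdot)$ are linearly independent on every interval. So we can choose $\theta_1<\dots<\theta_n$ in the interior of the range of $u(\cdot)$ such that the vectors $\psi'(\theta_t)$ are independent. Define $\ell_t=\ell_{t-1}+\psi'(\theta_t)$, starting from a large constant column $\ell_0$. Since $p^\top\psi'(\theta_t)$ has the sign of $\theta_t-u(p)$, the walls are the vectors $\psi'(\theta_t)$, and Lemma 5 shows that $\psi$ is calibrated. Here $d=1$ and $\rho(\ell)=n$.

## 4 Optimal Surrogates for Classification with a Reject Option

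In the abstain loss $\ell^\alpha$ [6], the learner either predicts one of $n\ge3$ classes and pays the 0-1 loss, or abstains and pays $\alpha\in(0,1-1/n)$. Here $\rho(\ell^\alpha)=n$, and estimating the class probabilities takes $n-1$ dimensions.

**Theorem 6.** *The smallest dimensions of $\ell^\alpha$-calibrated surrogates are as follows.*

| | $\alpha<1/2$ | $\alpha=1/2$ | $\alpha>1/2$ |
|---|---|---|---|
| Least-squares | $\lceil n/2\rceil$ | $\lceil 2n/3\rceil$ | $n-1$ |
| Rational | $\lceil n/2\rceil$ | $\lceil n/2\rceil$ | $n-1$ |

Thus the factor of two in Theorem 4(c) is sharp, and the two formulas can differ.

For $\alpha<1/2$ and even $n$, the optimal least-squares surrogate is simple. Group the classes into pairs. Give the pair $\{i,j\}$ one coordinate $u$, with loss
$$w_y\Big(u-\frac{\mathbf 1(y=i)-\mathbf 1(y=j)}{w_y}\Big)^2,\qquad w_y=2(1-\alpha)-\mathbf 1(y\in\{i,j\}).$$
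Predict $i$ if $u>1$, predict $j$ if $u<-1$, and abstain if neither happens for any pair. Conflicts between pairs may be resolved arbitrarily.

For $\alpha\le1/2$, the piecewise linear surrogate of [6] has dimension $\lceil\log_2n\rceil$. Theorem 6 shows that this is an exponential improvement over every rational surrogate.

## 5 Optimal Surrogates for Tree-Distance Losses

In hierarchical classification, the labels and predictions are the $n$ vertices of a tree, and the loss is the distance in the tree. Call three edges a *tripod* if no path contains all three. Let $\nu$ be the largest number of pairwise disjoint tripods.

**Theorem 7.** *For the tree-distance loss, the smallest dimension of a calibrated least-squares surrogate is $n-1-\nu$. The smallest dimension of a calibrated rational surrogate is $\lceil(n-1)/2\rceil$.*

Ordinal regression is the case of a path, where $\nu=0$. Least squares then needs all $n-1$ dimensions, whereas the absolute error needs one [2].

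## 6 Optimal Surrogates for Pairwise Disagreement

For the Precision@$q$, expected rank utility and mean average precision losses treated in [1], the uniform label distribution makes all permutations optimal. No span of walls then has a weight, so both optimal dimensions equal $\rho(\ell)$. For convex surrogates this is essentially the bound of [2]. We therefore concentrate on the PD loss with restricted distributions or labels.

The labels are directed acyclic graphs (DAGs) $y$ on $r$ documents, the predictions are permutations $\sigma$, and
$$\ell_{\rm PD}(y,\sigma)=\sum_{i\ne j}y_{ij}\,\mathbf 1\big(\sigma(i)>\sigma(j)\big).$$

### 6.1 Acyclic Distributions

Let $\mathcal P_{\rm DAG}$ be the set of distributions for which the edges $\{(i,j):\mathbf E[Y_{ij}]>\mathbf E[Y_{ji}]\}$ form a DAG. Ramaswamy et al. [1] gave a least-squares surrogate with an efficient mapping that is calibrated over $\mathcal P_{\rm DAG}$. That mapping reads only the $r(r-1)/2$ estimated differences $\mathbf E[Y_{ij}-Y_{ji}]$. None of these dimensions can be saved.

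**Theorem 8.** *Let $\mathcal Y$ be the set of unweighted DAGs on $r$ documents. The smallest dimension of an $(\ell_{\rm PD},\mathcal P_{\rm DAG})$-calibrated rational surrogate is $r(r-1)/2$.*

The negative results of [18, 19] concern surrogates whose scores are sorted, and the quadratic bound of [2] assumes calibration over the whole simplex. Theorem 8 allows any mapping and assumes calibration only over $\mathcal P_{\rm DAG}$.

### 6.2 Single-Peaked Labels

A ranking of $[r]$ is *single-peaked* if each of its top segments is an interval of integers. Such labels arise when the items lie on a known scale. Every distribution over them is in $\mathcal P_{\rm DAG}$ [20]. For a single-peaked ranking $y$, let $f_j(y)$ be the smallest index ranked at or above $j$.

**Theorem 9.** *Let $\mathcal Y$ be the set of single-peaked rankings, viewed as complete DAGs. The smallest dimension of an $\ell_{\rm PD}$-calibrated least-squares surrogate is $r(r-1)/2$. Every calibrated rational surrogate has dimension at least $r(r-1)/4$. In contrast, the $(r-1)$-dimensional convex surrogate*
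$$\psi(y,u)=\sum_{j=2}^r|u_j-f_j(y)|$$
*is $\ell_{\rm PD}$-calibrated.*

The last surrogate has the form of the family $\psi_{\mathbf f}$ in [1, Theorem 6], with absolute error in place of squared error and a different mapping.

## 7 Conclusion

Low rank is necessary as well as sufficient for a low-dimensional calibrated least-squares surrogate, up to a sharp factor of two. We have given the exact optimal dimension for every loss matrix, both for least squares and for the larger class of rational surrogates. These results concern exact calibration. They do not cover least squares with constraints on $u$, whose minimizer need not be rational, and they do not address the cost of computing the mapping. It would be interesting to know how the bound changes when the minimizer is algebraic of bounded degree.

## Appendix

### Removing redundant predictions

Merge identical columns, and then delete every prediction that is never the unique optimum. The remaining sets $C_t$ are closed and cover a dense subset of $\Delta_n$, so they cover $\Delta_n$.

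Suppose $t$ was deleted and $C_t\ne\emptyset$. Choose a remaining prediction $t'$ that is optimal at a relative interior point of $C_t$. The linear function $p\mapsto(\ell_{t'}-\ell_t)^\top p$ is nonnegative on $C_t$ and zero at that point, so it vanishes on $C_t$. Thus $C_t\subseteq C_{t'}$, and any mapping may output $t'$ in place of $t$. If $C_t=\emptyset$, any remaining $t'$ will do. The set of calibrated surrogates is therefore unchanged.

### Proof of Lemma 2

No three columns are collinear, since the middle one would never be the unique optimum. So the points with three or more optimal predictions lie in a finite union of linear subspaces $V_i$ of codimension two.

Given $t$ and $p\in\Delta_n$, choose $p'\in\Delta_n^\circ$ with $\operatorname{opt}(p')=\{t\}$, outside all the proper subspaces $V_i+\mathbb Rp$. The segment $[p',p)$ then lies in $\Delta_n^\circ$ and avoids every $V_i$.

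If $p\notin C_t$, let $q$ be the last point of the segment in $C_t$. Then $\operatorname{opt}(q)=\{t,t'\}$ for some $t'$, which is therefore adjacent to $t$. The function $x\mapsto(\ell_t-\ell_{t'})^\top x$ is negative at $p'$ and zero at $q$, so it is positive at $p$. This proves the nontrivial direction of the first claim.

For the second claim, take $p$ with $\operatorname{opt}(p)=\{t''\}$. Along the segment, the optimum changes only between adjacent predictions. So $\ell_t-\ell_{t''}$ lies in the span of the walls. $\square$

### Proof of Lemma 5

Let
$$C(u)=\{p\in\Delta_n:s_h(u)\,h^\top p\ge0\text{ for all walls }h\}.$$
If this polytope is empty, define $\operatorname{pred}(u)$ arbitrarily. Otherwise, let $t=\operatorname{pred}(u)$ be optimal at a relative interior point $\bar p$ of $C(u)$.

Let $t'$ be adjacent to $t$. The function $x\mapsto(\ell_t-\ell_{t'})^\top x$ does not take both signs on $C(u)$, and it is at most zero at $\bar p$. Since $\bar p$ is a relative interior point, the function is at most zero on all of $C(u)$. By Lemma 2, $C(u)\subseteq C_t$.

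By hypothesis, $p\in C(u)$ whenever the excess risk of $u$ at $p$ is small enough. For such $u$ we get $\operatorname{pred}(u)\in\operatorname{opt}(p)$. $\square$

### Proof of Theorem 6

Class $y$ is optimal exactly when $p_y$ is maximal and at least $1-\alpha$. Each class is adjacent to abstention: take $p_y=1-\alpha$ and spread the remaining mass uniformly. The corresponding walls are
$$h_y=e_y-(1-\alpha)\mathbf 1.$$
They are linearly independent because $n(1-\alpha)\ne1$.

Classes $y$ and $z$ are adjacent exactly when $\alpha>1/2$. Indeed, adjacency requires $p_y=p_z>1-\alpha$, and for $\alpha>1/2$ both can be taken just below $1/2$. The corresponding wall is $h_y-h_z$.

*Case $\alpha<1/2$.* The vector $-(h_y+h_z)=2(1-\alpha)\mathbf 1-e_y-e_z$ is positive. Pairing the walls gives cost $\lceil n/2\rceil$ in both formulas. This is optimal by Theorem 4(c).

*Case $\alpha=1/2$.* The vector $-(h_y+h_z)=\mathbf 1-e_y-e_z$ is still a weight, so $\kappa_{\rm rat}=\lceil n/2\rceil$.

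Both $h_y$ and $h_z$ are orthogonal to $e_y+e_z$. So every weight in their span vanishes at $y$ and $z$, and is not full. On the other hand, for distinct $x,y,z$, the vector $-(h_x+h_y+h_z)=\frac32\mathbf 1-e_x-e_y-e_z$ is positive. A block therefore has a full weight exactly when it contains at least three walls. By independence, $\kappa_{\rm LS}=n-\lfloor n/3\rfloor=\lceil2n/3\rceil$.

*Case $\alpha>1/2$.* A single block spans $\mathbb R^n$ and costs $n-1$.

For the lower bound, put $h_0=0$ and identify the walls $h_y-h_z$ with the edges of the complete graph on $\{0,\dots,n\}$. The dimension of a block is the number of edges in a spanning forest of it. So a block of dimension $k$ has at most $\binom{k+1}2$ edges, and a block of cost $c$ has at most $g(c)=\binom{c+2}2$ edges.

Every block has cost at least one, and $g(a+b)-g(a)-g(b)=ab-1\ge0$ for $a,b\ge1$. Summing over the blocks gives $\binom{n+1}2\le g(\kappa_{\rm rat})$. Hence $\kappa_{\rm rat}\ge n-1$. $\square$

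### Proof of Theorem 7

For a distribution with full support, the optimal predictions form a single vertex or the two ends of an edge. The second case occurs exactly when the edge splits the mass equally. So there is one wall for each edge, equal to $1$ on one side of the edge and $-1$ on the other.

These $n-1$ walls are linearly independent, since each is the only one whose value changes across its own edge. The cost of a partition is therefore $n-1$ minus the number of blocks with a weight of the required kind.

Any two edges cut off disjoint vertex sets $V_1,V_2$ that do not cover the tree. With suitable signs, their walls sum to $2\cdot\mathbf 1-2\cdot\mathbf 1_{V_1\cup V_2}$, which is a weight. Hence $\kappa_{\rm rat}=\lceil(n-1)/2\rceil$.

Suppose the edges of a block lie on a path from $y$ to $z$. Then their walls are orthogonal to $e_y+e_z$, so the block has no full weight.

Otherwise, the smallest subtree containing these edges has at least three leaves, and its leaf edges belong to the block. Three of them form a tripod and cut off disjoint sets $V_1,V_2,V_3$. With suitable signs, their walls sum to the positive vector $3\cdot\mathbf 1-2\cdot\mathbf 1_{V_1\cup V_2\cup V_3}$.

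So a block has a full weight exactly when it contains a tripod, and $\kappa_{\rm LS}=n-1-\nu$. $\square$

### Proof of Theorem 8

For $i<j$, let $h_{ij}=(y_{ij}-y_{ji})_{y\in\mathcal Y}$. The single-edge labels show that these vectors are linearly independent. They span all differences of columns, so Theorem 4 gives the upper bound.

Fix $i<j$, and let $\sigma,\sigma'$ be permutations that differ only by swapping $i$ and $j$ in consecutive positions. Start from the uniform distribution on $\mathcal Y$, which is orthogonal to every $h_{ab}$. For each pair $\{a,b\}\neq\{i,j\}$ with $\sigma(a)<\sigma(b)$, move a small mass from the single-edge label $b\to a$ to the single-edge label $a\to b$.

The resulting distribution $q$ has full support. At $q$, the pair $\{i,j\}$ is tied, and every other pair strictly agrees with $\sigma$. So $\operatorname{opt}(q)=\{\sigma,\sigma'\}$, and a neighborhood of $q$ lies in $\mathcal P_{\rm DAG}$. Thus every $h_{ij}$ is a visible wall.

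No span of these walls has a weight, since they are all orthogonal to $\mathbf 1$. By independence, every partition costs $r(r-1)/2$. The last statement of Theorem 4 completes the proof. $\square$

### Proof of Theorem 9

Define $h_{ij}\in\{-1,1\}^{\mathcal Y}$ as in the previous proof. For each $i<j$, there are two single-peaked rankings that differ only on the pair $\{i,j\}$. Both first list the documents strictly between $i$ and $j$, then list $i$ and $j$ in opposite orders, and then continue identically. Hence the $h_{ij}$ are linearly independent, and each has entries of both signs.

We recall why majorities are transitive [20]. A strict majority cycle on three documents would force each of them to be last among the three in some label, because any two strict majorities intersect. In a single-peaked ranking, the document with the middle index is never last among the three. So if all $h_{ij}^\top p$ are nonzero, the majority relation is a total order, and it is the unique optimum.

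The optimum is thus locally constant off the hyperplanes $h_{ij}^\perp$, so every wall is one of the $h_{ij}$. Conversely, at a point of $\Delta_n^\circ$ where only the pair $\{i,j\}$ is tied, exactly the two neighboring majority orders are optimal. So the walls are exactly the $h_{ij}$, and $\rho=r(r-1)/2$. Theorem 4(c) gives the bound for rational surrogates.

Let $y$ and $z$ be the increasing and decreasing rankings. Every wall is orthogonal to $e_y+e_z$ and is nonzero at $y$. So no block has a full weight, and $\kappa_{\rm LS}=r(r-1)/2$.

Finally, let $i<j$. The top segment of a label $y$ that ends with $j$ is an interval. So $y$ ranks $i$ above $j$ exactly when $f_j(y)\le i$. The convex function $u_j\mapsto\mathbf E|u_j-f_j(Y)|$ therefore has slope
$$2\,\mathbf P(f_j(Y)\le i)-1=h_{ij}^\top p$$
on $[i,i+1]$. Let $s_{ij}(u)=\operatorname{sign}(i+\frac12-u_j)$. If $s_{ij}(u)\,h_{ij}^\top p<0$, then the excess risk of $u$ is at least $\frac12|h_{ij}^\top p|$. By Lemma 5, $\psi$ is calibrated. $\square$
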